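# The Optimal Depth Rate for the Neural Covariance Is Root-Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

For a ReLU residual network of width $n$ and depth $L$ with branches scaled by $L^{-1/2}$, Hayou [1] showed that the neural covariance at initialization approaches its infinite-width-and-depth limit at rate $n^{-1/2}+L^{-1}$. We determine how far this rate can be improved. No choice of scaling factors improves either term. The picture changes if each layer may use its own scalar combination of the earlier blocks. With the same $L$ Gaussian weight matrices, the same kernel can then be reached at rate $n^{-1/2}+\exp(-\Theta(\sqrt L))$, and a matching lower bound shows that this is optimal. The depth needed to reach the accuracy allowed by the width therefore drops from order $\sqrt n$ to order $\log^2 n$, and no further.

## 1 Introduction

When the width and depth limits of a network commute, a single kernel describes all large networks of that family. It is then natural to ask how many layers are needed to realize this kernel. For ResNets with branches scaled by $L^{-1/2}$, Hayou and Yang [2] obtained a depth error of order $L^{-1/2}$. Hayou [1] improved it to $L^{-1}$, treated general sequences of scaling factors, and considered the problem of choosing the factors that minimize his bound on the depth error.

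We minimize the error itself, over a class containing all of those ResNets. Layer $l$ may be any linear combination, with deterministic scalar coefficients, of the input embedding and the outputs of the first $l$ blocks. The activation, the number of weight matrices, their distribution and the target kernel are unchanged. Table 1 summarizes the results.

| Paper | Architecture | Depth error | Type of bound |
|---|---|---|---|
| [2] | ResNet, factors $L^{-1/2}$ | $O(L^{-1/2})$ | upper |
| [1] | ResNet, factors $L^{-1/2}$ | $O(L^{-1})$ | upper |
| Proposition 3 | ResNet, any factors | $\Omega(L^{-1})$ | lower |
| Theorem 1 | Suitable skip connections | $\exp(-\Omega(\sqrt L))$ | upper |
| Theorem 2 | Any skip connections | $\exp(-O(\sqrt L))$ | lower |

*Table 1: Depth rates for the covariance of the last layer.*

Section 6 explains the arguments, and the appendices contain the full proofs.

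## 2 Related Work

• *Width and depth limits.* The target kernel was studied in [3], building on the ReLU kernel of [4]. Commutativity for it was proved in [1, 2], and [1] is the closest work to ours. Recent papers treat trained networks under various parameterizations, with depth errors of order $L^{-1/2}$ [5] or $L^{-1}$ [6, 7, 8]. All of these use one residual stream. We know of no earlier superpolynomial depth rate for this kernel, nor of a lower bound valid for all skip connections.

• *General skip connections.* Scalar mixing of earlier layers is used in DenseFormer [9] and in hyper-connections [10]. Architectures modelled on multistep integrators appear in [11], and kernels of networks on general graphs in [12].

• *Numerical analysis.* At infinite width, our networks are explicit Runge–Kutta schemes with nonnegative coefficients. Sign conditions are known to create order barriers [13], although contractive multistep methods of every order exist [14]. We use the fact that positive quadrature of degree $p$ is possible on $O(p^2)$ equispaced points [15], together with the duality argument of [16]. Root-exponential rates caused by a branch point, and exponentially clustered nodes, go back to Newman's theorem on rational approximation of $|x|$ [17]. That theorem suggested our exponent, but it does not apply to compositions of ReLU kernels.

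## 3 Setup and Definitions: Wirings and Covariance Error

**Notation.** The input dimension is $d\ge2$, and $\phi$ is the ReLU. The letter $C$ denotes positive absolute constants that may change between occurrences. The matrices $W_{in}\in\mathbb R^{n\times d}$ and $W_1,\dots,W_L\in\mathbb R^{n\times n}$ have independent centered Gaussian entries, of variance $1/d$ and $1/n$ respectively.

**Definition 1 (Wiring).** A wiring $\mathcal A$ of depth $L$ is a family of real numbers $\beta_l$ and $\alpha_{lj}$, $0\le j<l\le L$, with $\beta_0=1$. It defines the network
$$Y_0(a)=W_{in}a,\qquad Y_l(a)=\beta_lY_0(a)+\sum_{j<l}\alpha_{lj}W_{j+1}\phi(Y_j(a)).\tag{1}$$
Its stability norm is given by $\|\mathcal A\|^2=\max_l\beta_l^2+\sum_j\max_{l>j}\alpha_{lj}^2$.

We call $\mathcal A$ a *ResNet* if $\beta_l=1$ and $\alpha_{lj}$ does not depend on $l$. This is the model of [1], and for it a bound on $\|\mathcal A\|$ is the stability condition of [1, 3]. Wirings also include MLPs and networks with a scaled main branch.

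The neural covariance is $q_{L,n}(a,b)=\langle Y_L(a),Y_L(b)\rangle/n$. By homogeneity we may take $\|a\|=\|b\|=\sqrt d$, and we write $c=\langle a,b\rangle/d$. Let
$$f(c)=\frac1\pi\left(c\arcsin c+\sqrt{1-c^2}\right)+\frac c2 .$$
The infinite-width covariance $F_l$, variance $v_l$ and correlation $c_l$ are
$$F_l(c)=\beta_l^2c+\frac12\sum_{j<l}\alpha_{lj}^2v_jf(c_j(c)),\qquad v_l=F_l(1),\qquad c_l=F_l/v_l.\tag{2}$$
Layers with $v_j=0$ vanish and are left out of the sum.

Let $\Phi_t$ be the flow of $\dot c=f(c)-c$. The limiting kernel, denoted $q_1$ in [1], is
$$F_\star(c)=e^{1/2}\Phi_{1/2}(c).$$
Our time variable is half of the one used there.

**Definition 2 (Covariance error).**
$$\mathcal E_n(\mathcal A)=\sup_{\|a\|=\|b\|=\sqrt d}\|q_{L,n}(a,b)-F_\star(c)\|_{L_2},\qquad \mathcal E_\infty(\mathcal A)=\sup_{|c|\le1}|F_L(c)-F_\star(c)|.$$

## 4 Overview of Existing Results

In this notation, the rate to be improved is the following.

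**Proposition 1 (from Corollary 2 in [1]).** *The ResNet with $\alpha_{lj}=L^{-1/2}$ satisfies $\mathcal E_n\le C(n^{-1/2}+L^{-1})$.*

It is also observed in [1] that uniform factors minimize the upper bound proved there, among normalized sequences. This does not exclude a smaller true error for other factors or other wirings.

## 5 Main Results: Optimal Width and Depth Rates

### 5.1 Scaling factors cannot improve the rate

For stable wirings, the effects of width and depth separate, and the width term is always of order $n^{-1/2}$.

**Proposition 2 (Width rate).** *For every $S$ there is $C_S$ such that, for all $n$, $L$ and all wirings with $\|\mathcal A\|\le S$,*
$$C_S^{-1}\left(n^{-1/2}+\mathcal E_\infty(\mathcal A)\right)\le\mathcal E_n(\mathcal A)\le C_S\left(n^{-1/2}+\mathcal E_\infty(\mathcal A)\right).$$

**Proposition 3 (Depth rate of ResNets).** *Every ResNet of depth $L$, normalized or not, satisfies $\mathcal E_\infty\ge1/(CL)$.*

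The proofs are in Appendices B and C.1. They show that Proposition 1 is sharp within its own architecture.

### 5.2 General skip connections

**Theorem 1 (Root-exponential depth rate).** *There is an absolute constant $S_0$ such that, for every $L$, some wiring of depth $L$ with $\beta_l\equiv1$ and $\|\mathcal A\|\le S_0$ satisfies*
$$\mathcal E_\infty(\mathcal A)\le Ce^{-\sqrt L/C}.$$

The proof is in Appendix D. The wiring does not depend on $n$, $d$ or the inputs. By Proposition 2, the width and depth limits of these networks commute, and the limit is that of the uniformly scaled ResNet.

**Theorem 2 (Matching lower bound).** *Every wiring of depth $L\ge1$, stable or not, satisfies*
$$\mathcal E_\infty(\mathcal A)\ge e^{-C\sqrt L}.$$

The proof is in Appendix C.2. Combining the statements above gives the following.

**Corollary 1.** *For $S\ge S_0$ and all $n,L\ge1$,*
$$C_S^{-1}\left(n^{-1/2}+e^{-C\sqrt L}\right)\le\inf_{\|\mathcal A\|\le S}\mathcal E_n(\mathcal A)\le C_S\left(n^{-1/2}+e^{-\sqrt L/C}\right),$$
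*where the infimum is over wirings of depth $L$. The depth needed to obtain $\mathcal E_n=O(n^{-1/2})$ is $\Theta(\log^2n)$ for stable wirings and $\Theta(\sqrt n)$ for stable ResNets.*

## 6 Outline of Proof Techniques

Both theorems are governed by nearly opposite inputs, where $f(x-1)$ behaves like $x^{3/2}$.

For the lower bound, block $j$ creates a singularity near some point $x=-s_j$, whereas the flow superposes a continuum of singularities. Among $\sqrt L$ logarithmic scales, the $L$ points $s_j$ must leave a gap of relative size about $L^{-1/2}$. At small scales the nonlinear interaction between blocks is weak, and a polynomial of degree $O(\sqrt L)$ detects the gap.

For the upper bound, the obstacle is that the coefficients in (2) are squares. To reach accuracy $2^{-k}$ in every layer, positive quadrature uses about $k^2$ nodes on each of $k$ scales. This would give only $\exp(-\Omega(L^{1/3}))$. We use $O(k^2)$ nodes in total and let the intermediate layers be inaccurate. We then show, by inverting a Volterra operator, that their errors are nearly linear combinations of the block kernels already present. The coefficients of these combinations are small enough that subtracting them keeps every weight nonnegative.

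## 7 Conclusion and Limitations

The rate $n^{-1/2}+L^{-1}$ is optimal over scaling factors. Over all stable scalar skip connections, the width term stays the same and the optimal depth term is $\exp(-\Theta(\sqrt L))$.

The results concern the last layer at initialization and make no claim about training. The lower bound is a worst case over inputs, and the optimal rate away from $c=-1$ remains open. The coefficients in Theorem 1 come from duality arguments and have no closed form. We have not optimized the constants, so the theorem does not promise a gain at practical depths.

# Appendix

## A The Correlation Maps and the Limiting Flow

The function $f$ has nonnegative Taylor coefficients at $0$, and
$$f(1)=f'(1)=1,\quad f(-1)=f'(-1)=0,\quad f''(c)=\frac1{\pi\sqrt{1-c^2}},\quad f(c)-c=f(-c).$$
Dividing (2) by $v_l$ gives a convex combination
$$c_l=(1-\lambda_l)c+\sum_{j<l}\lambda_{lj}f(c_j),\qquad\lambda_{lj}\ge0,\quad\lambda_l=\sum_j\lambda_{lj}\le1.\tag{3}$$
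By induction, $c_l$ is analytic and bounded by $1$ in the unit disc. On $[-1,1]$ it is convex, with $c\le c_l\le1$ and $1-\lambda_l\le c_l'\le1$. The maps $\Phi_t$ are also $1$-Lipschitz, because $f(-c)$ is nonincreasing.

Put $\psi(\sigma)=\Phi_\sigma(-1)$ and $G=f\circ\psi$. Then $\psi$ is an increasing bijection from $[0,\infty)$ to $[-1,1)$, and
$$e^t\psi(\sigma+t)=\psi(\sigma)+\int_0^tG(\sigma+s)e^s\,ds.\tag{4}$$
We also write $\Psi=1+\psi$ and $h(u)=f(u-1)$. Note that $1-e^{-\sigma}\le\Psi(\sigma)\le\sigma$.

**Lemma 1.**

*(a) For $\sigma>0$, the functions $\psi$ and $G$ extend analytically, with modulus at most $1$, to the disc of center $\sigma$ and radius $\min(\sigma,1)/2$.*

*(b) Near $0$, each of $h,\Psi^{-1},\Psi,G$ is a convergent power series in the square root of its argument. With $\kappa=2\sqrt2/(3\pi)$,*
$$h(u)=\kappa u^{3/2}+O(u^{5/2}),\qquad\Psi^{-1}(u)=u+\tfrac12u^2-\tfrac25\kappa u^{5/2}+O(u^3),$$
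$$\Psi(z)=z+O(z^2),\qquad G(z)=\kappa z^{3/2}+O(z^{5/2}).$$

*Proof.* (a) In the unit disc, $|f(-c)|\le\min(1,|1-c|)$. Apply the complex Picard theorem to $\dot c=f(-c)$ in the disc of center $\psi(\sigma)$ and radius $1-|\psi(\sigma)|$. The solution exists and stays in this disc for complex times of modulus less than $1/2$ if $\psi(\sigma)\ge0$, and less than $\Psi(\sigma)\ge\min(\sigma,1)/2$ otherwise.

(b) Integrate $h''(u)=1/(\pi\sqrt{u(2-u)})$ twice, and use $\Psi^{-1}(u)=\int_0^u(1-w+h(w))^{-1}dw$. If $z=\Psi^{-1}(u)$, then $\sqrt z=\sqrt u\,(1+O(u))$ is analytic in $\sqrt u$, so the inverse function theorem gives the remaining claims. ∎

## B Depth-Uniform Width Bounds: Proof of Proposition 2

We compare the network with an auxiliary Gaussian process, as in [1], and couple the two through matrix square roots, as in [18]. In this appendix, constants may depend on $S$. Write $\|X\|_4=(\mathbb E\|X\|_F^4)^{1/4}$ and $\zeta_j=\max_l|\alpha_{lj}|$. Gronwall's inequality applied to (2) gives $v_l\le C$.

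**The auxiliary process.** Let $X_l=[Y_l(a),Y_l(b)]\in\mathbb R^{n\times2}$ and $\hat H_j=\phi(X_j)^\top\phi(X_j)/n$. Conditioning on the earlier layers shows that, in law,
$$X_l=\beta_lX_0+\sum_{j<l}\alpha_{lj}Z_j\hat H_j^{1/2},$$
where the $Z_j$ are independent standard Gaussian $n\times2$ matrices. Define
$$\tilde X_l=\beta_lX_0+\sum_{j<l}\alpha_{lj}Z_jH_j^{1/2},\qquad\tilde H_j=\phi(\tilde X_j)^\top\phi(\tilde X_j)/n,\qquad H_j=\mathbb E\tilde H_j.$$
The rows of $\tilde X_l$ are iid centered Gaussian pairs with variances $v_l$ and covariance $F_l(c)$.

**Sampling error.** Let $A,B$ be positive semidefinite, with the range of $A$ inside that of $B$. Comparing entries between eigenbases of $A$ and $B$ gives
$$\|A^{1/2}-B^{1/2}\|_F\le\|(A-B)B^{-1/2}\|_F,$$
where the inverse is taken on the range.

Let $(U,V)$ be a row of $\tilde X_j$ and $\xi=(\phi(U),\phi(V))^\top$. The eigenvectors of $H_j$ are $(1,\pm1)$. In that basis, the nonzero coordinates of $H_j^{-1/2}\xi$ are the variables $\phi(U)\pm\phi(V)$ divided by their $L_2$ norms. These have bounded eighth moments. For the sum this is clear. For the difference, use $|\phi(U)-\phi(V)|\le|U-V|$ and
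$$\|U-V\|_{L_2}\le2\|\phi(U)-\phi(V)\|_{L_2},$$
which follows from $x=\phi(x)-\phi(-x)$.

So $(\tilde H_j-H_j)H_j^{-1/2}$ is an average of $n$ iid centered matrices with bounded fourth moments. Hence $\|\tilde H_j^{1/2}-H_j^{1/2}\|_4\le Cn^{-1/2}$.

**Propagation.** The Araki–Yamagami inequality [19] states that $\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\|A-B\|_F$. It gives
$$\|\hat H_j^{1/2}-\tilde H_j^{1/2}\|_F\le\sqrt{2/n}\,\|X_j-\tilde X_j\|_F.$$
By Burkholder's inequality for Hilbert-valued martingales,
$$\|X_l-\tilde X_l\|_4^2\le Cn\sum_{j<l}\zeta_j^2\|\hat H_j^{1/2}-H_j^{1/2}\|_4^2\le C\sum_{j<l}\zeta_j^2\left(\|X_j-\tilde X_j\|_4^2+1\right).$$
Gronwall's inequality yields $\|X_L-\tilde X_L\|_4\le C$. Since $\|\tilde X_L\|_4\le C\sqrt n$ and its rows are iid, Cauchy–Schwarz gives $\|q_{L,n}-F_L\|_{L_2}\le Cn^{-1/2}$. Therefore
$$|\mathcal E_n-\mathcal E_\infty|\le Cn^{-1/2}.\tag{5}$$

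**Lower bound.** By homogeneity, $q_{L,n}(a,a)=\chi Z$, where $\chi=\|Y_0(a)\|^2/n$ and $Z$ depends only on the direction of $Y_0(a)$ and on $W_1,\dots,W_L$. The two factors are independent, so
$$\mathcal E_n^2\ge\min_{z\in\mathbb R}\mathbb E(\chi z-e^{1/2})^2=\frac{2e}{n+2}.$$
Together with (5), this proves the proposition. ∎

## C Lower Bounds in Depth

### C.1 ResNets: proof of Proposition 3

We may assume $\mathcal E_\infty\le1/10$. Taking $c=1$ gives $|v_L-e^{1/2}|\le\mathcal E_\infty$, so $1=v_0\le\dots\le v_L$ with $v_L\in[3/2,2]$.

Let $Q(v)=v\Phi_{\log v}(0)$. On $[1,2]$ we have $Q'=f(Q/v)$ and $Q''=f'(Q/v)f(-Q/v)/v\ge1/C$. For a ResNet, (2) reads
$$F_l=F_{l-1}+(v_l-v_{l-1})f(F_{l-1}/v_{l-1}).$$
Put $\Delta_l=Q(v_l)-F_l(0)$. Since $f$ is increasing, Taylor's formula and induction give $\Delta_l\ge\Delta_{l-1}+(v_l-v_{l-1})^2/C\ge0$. By Cauchy–Schwarz, $\Delta_L\ge1/(CL)$. On the other hand, $|Q'|\le1$ gives $\Delta_L\le2\mathcal E_\infty$. ∎

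### C.2 All wirings: proof of Theorem 2

Regard every $c_j$ as a function of $x=1+c$. Put $U=c_L$, $u_j=1+c_j$ and $s_j=u_j(0)$. By (3), $s_j\ge\lambda_j$, and therefore
$$1-s_j\le c_j'\le1,\qquad-s_jx\le u_j-x-s_j\le0,\qquad u_j\ge\max(x,s_j).\tag{6}$$

The next lemma says that the blocks act almost additively when $x$ is small.

**Lemma 2.** *There are smooth functions $m_j\ge0$, $0\le j<L$, such that for $0<x\le1/16$,*
$$U''(x)=\sum_j\frac{m_j(x)}{\sqrt{x+s_j}},\qquad\sum_j\frac{|m_j'(x)|}{\sqrt{x+s_j}}\le10Lx^{-1/4}U''(x).$$

*Proof.* Let $y_j=f''(c_j)(c_j')^2$ and $z_j=(f\circ c_j)''=y_j+f'(c_j)c_j''$. Let $\mathsf M=(\lambda_{lj})_{l,j<L}$, which is nilpotent, and $\mathsf D=\operatorname{diag}(f'(c_j))$. By (3), $c_l''=\sum_j\lambda_{lj}z_j$. Thus $z=(I-\mathsf{DM})^{-1}y$, and
$$U''=\sum_jB_jy_j,\qquad B=(\lambda_{Lj})_j\,(I-\mathsf{DM})^{-1}\ge0.$$
This expresses $U''$ as a sum of nonnegative path weights. Keeping only the paths through $j$ gives $B_jz_j\le U''$. Differentiating the row vector $B$ gives $B_j'\ge0$ and
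$$\sum_jB_j'y_j=\sum_jV_j,\qquad V_j:=B_jf''(c_j)c_j'c_j''.$$

We now bound the $V_j$. Convexity gives $c_j'\le(1-c_j)/(1-c)\le1-c_j$, so
$$f''(c_j)c_j'\le\frac{\sqrt2}{\pi\sqrt{u_j}},\qquad\text{while}\qquad f'(c_j)\ge\frac{\sqrt{2u_j}}\pi.$$
It follows that $y_j\le x^{-1/2}$, then $z_j\le Lx^{-1/2}$ by induction, and then $c_j''\le s_jLx^{-1/2}$. There are two cases.

- If $s_j\ge x^{1/4}$, then $V_j\le B_jf'(c_j)c_j''/u_j\le x^{-1/4}U''$.
- If $s_j<x^{1/4}$, then $c_j'\ge1/2$ and $V_j=B_jy_jc_j''/c_j'\le2Lx^{-1/4}B_jy_j$.

Hence $\sum_jV_j\le3Lx^{-1/4}U''$.

Set $m_j=B_jy_j\sqrt{x+s_j}$. Then
$$\frac{m_j'}{\sqrt{x+s_j}}=B_j'y_j+2V_j+\frac{B_jy_j}2\left[\frac{c_j'}{1-c_j}+\frac{u_j-c_j'(x+s_j)}{u_j(x+s_j)}\right].$$
Each fraction in the bracket has modulus at most $1$, the second by (6). Summing over $j$ gives the bound $3\sum_jV_j+U''$, which suffices. ∎

**Step 1: choosing a scale.** Let $K$ be a large absolute constant. The numbers $\log s_j$ leave a gap of length at least $1/(2\sqrt L)$ in the interval $[-(K+1)\sqrt L,-K\sqrt L]$. Let $\log r$ be its midpoint and put $\omega_j=r/(r+s_j)$. Then
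$$|2\omega_j-1|\ge\tanh\frac1{8\sqrt L}\ge g:=\frac1{9\sqrt L}\qquad\text{for all }j.\tag{7}$$
We assume $\mathcal E_\infty\le r^9$ and derive a contradiction, which will prove the theorem.

**Step 2: freezing the coefficients.** Let $U_\star(x)=\Phi_{1/2}(x-1)=\psi(\frac12+\Psi^{-1}(x))$. By Lemma 1,
$$U_\star''(x)=A_\star-B_\star\sqrt x+O(x),\qquad B_\star=\tfrac32\kappa\psi'(\tfrac12)>0.$$
Since $|v_L-e^{1/2}|\le\mathcal E_\infty$, we have $|U-U_\star|\le2r^9$. Both third derivatives are $O(r^{-3})$ on $[r/4,2r]$, by Cauchy's estimate and Lemma 1. Second differences with step $r^4$ then give $|U''-U_\star''|\le Cr$ on $[r/2,3r/2]$.

In particular, $U''\le C$ on this interval. By Lemma 2, replacing every $m_j(x)$ by $m_j(r)$ changes $U''$ there by at most $CLr^{3/4}$. So the function
$$E(\xi)=r^{-1/2}\left(\sum_j\frac{m_j(r)}{\sqrt{r\xi+s_j}}-A_\star\right)+B_\star\sqrt\xi$$
satisfies $|E|\le CLr^{1/4}$ on $[1/2,3/2]$.

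**Step 3: matching moments.** In the disc $|\xi-1|<1/2$, the function $E$ is analytic and bounded by $Cr^{-1/2}$. In a fixed smaller disc around $1$, the diameter has harmonic measure at least $5/6$ relative to each half-disc. The two-constants theorem gives $|E|\le CLr^{1/8}$ there.

Define positive measures on $[0,1]$ by
$$\mu=\sum_jr^{-1}m_j(r)\omega_j^{5/2}\delta_{\omega_j},\qquad\mu_\star(d\omega)=\tfrac12B_\star\sqrt\omega\,d\omega.$$
For $m\ge1$ we have $\partial_\xi^m\sqrt\xi=-\frac12\int_0^\infty\partial_\xi^m(\xi+s)^{-1/2}ds$. Substituting $\omega=1/(1+s)$ gives, for $i\ge0$,
$$\frac{E^{(i+2)}(1)}{(i+2)!}=\binom{-1/2}{i+2}\int\omega^i\,d(\mu-\mu_\star).$$
The binomial coefficient has modulus at least $1/(2\sqrt{i+2})$. By Cauchy's estimate,
$$\left|\int\omega^i\,d(\mu-\mu_\star)\right|\le C^{i+1}Lr^{1/8}.\tag{8}$$

**Step 4: detecting the gap.** Let $T_p$ be the Chebyshev polynomial of odd degree $p\ge3$. With $\eta=2\omega-1$, set
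$$P(\omega)=(g^2-\eta^2)\left(T_p(\eta)/\eta\right)^4.$$
By (7), $\int P\,d\mu\le0$.

Since $|T_p(\eta)|=|\sin(p\arcsin\eta)|$, the quotient $|T_p(\eta)/\eta|$ is at most $\min(p,1/|\eta|)$, and it is at least $2p/\pi$ for $|\eta|\le1/p$. Hence
$$\int P\,d\mu_\star\ge g^2p^3/C-Cp\ge1$$
for some odd $p\le C\sqrt L$.

The polynomial $P$ has degree at most $4p$, and the moduli of its coefficients sum to at most $C^p$. So (8) gives
$$1\le C^pLr^{1/8}\le e^{C\sqrt L-K\sqrt L/8},$$
with $C$ independent of $K$. This is false for large $K$. ∎

## D The Construction: Proof of Theorem 1

Let $k$ be a large integer and $\varepsilon=2^{-k}$. We call a quantity *negligible* if its modulus is at most $k^C\varepsilon$. We will build a wiring with $O(k^2)$ blocks and negligible error.

We use two classical inequalities for a polynomial $P$ of degree at most $p$ on $I=[x,y]$.

- *Markov's inequality in $L^1$* [20]: $\int_I|P'|\le Cp^2|I|^{-1}\int_I|P|$.
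- *Bernstein's inequality:* if $t\in\mathbb C$ and $|t-x|+|t-y|\le(1+\eta)|I|$, then $|P(t)|\le e^{Cp\sqrt\eta}\max_I|P|$.

### D.1 Positive quadrature

Given a grid $(t_j)$, put $w_j=\int_{t_j}^{t_{j+1}}e^tdt$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $p\ge1$, and let a grid divide $I\subset[0,1]$ into cells of length at most $|I|/(C_0p^2)$. Then there are weights $a_j\in[0,2w_j]$ such that the error $\sum_ja_jg(t_j)-\int_Ig(t)e^tdt$*

- *vanishes for polynomials $g$ of degree at most $p$, and*
- *has modulus at most $C|I|e^{-p^{1/4}}$ if $g$ is analytic and bounded by $1$ within distance $|I|p^{-3/2}$ of $I$.*

*Proof.* First let $I'$ be an interval made of cells of length at most $|I'|/(Cm^2)$. For real $P$ of degree at most $m$, Markov's inequality gives
$$\sum_j\int_{t_j}^{t_{j+1}}|P(t)-P(t_j)|e^tdt\le\frac13\int_{I'}|P|e^t,$$
with the sum over the cells of $I'$. Hence
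$$\int_{I'}|P|e^t\le\frac32\sum_jw_j|P(t_j)|,\qquad\left|\int_{I'}Pe^t-\sum_jw_jP(t_j)\right|\le\frac12\sum_jw_j|P(t_j)|.\tag{9}$$
By Hahn–Banach, a linear functional bounded by $\theta\sum_jw_j|P(t_j)|$ has the form $\sum_j\theta_jw_jP(t_j)$ with $|\theta_j|\le\theta$. So $I'$ carries a rule of degree $m$ with weights in $[w_j/2,3w_j/2]$.

Now put $\ell=|I|p^{-3/2}$ and $m=\lceil Ap^{1/4}\rceil$, with $A$ a large constant. Cut $I$ at grid points into pieces of length between $\ell/8$ and $\ell/2$. If $C_0$ is large in terms of $A$, each piece carries such a rule of degree $m$. By Taylor expansion, the composite rule has error at most $C|I|2^{-m}$ on analytic functions bounded by $1$ within distance $\ell$ of $I$.

Let $P$ have degree at most $p$. Markov's inequality and (9) give $\max_I|P|\le Cp^2|I|^{-1}\sum_jw_j|P(t_j)|$. By Bernstein's inequality, the error of the composite rule on $P$ is at most
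$$Cp^2e^{Cp^{1/4}}2^{-m}\sum_jw_j|P(t_j)|\le\tfrac12e^{-p^{1/4}}\sum_jw_j|P(t_j)|,$$
once $A$ is large. A second use of Hahn–Banach removes this error and changes each weight by at most $\frac12e^{-p^{1/4}}w_j$. ∎

**Lemma 4.** *Let $0<r\le1/8$, and prescribe $O(k^2)$ points of $[0,r]$. There is a grid $0=t_0<\dots<t_N=r$ with $N=O(k^2)$ that contains these points and $s_i=r2^{-i}$ for $0\le i\le2k$. There are also weights $a_{lj}\in[0,2w_j]$ such that*
$$E_l(g)=\sum_{j<l}a_{lj}g(t_j)-\int_0^{t_l}g(t)e^tdt$$
*satisfies, for every $l$:*

*(i) $E_l(1)=0$.*

*(ii) $|E_l(g)|\le C\varepsilon$ if $g$ is analytic and bounded by $1$ for $|t|<4r$.*

*(iii) $|E_l(g)|\le Ce^{-k^{1/8}}$ if $|g(0)|\le1$ and $g$ is analytic and bounded by $1$ in the sector $0<|t|<2r$, $|\arg t|<1/(2k)$.*

*Proof.* Let $p_i=\lceil k/(i+1)\rceil$. Add to the prescribed points, for each $i\le2k$, the uniform partition of $[0,s_i]$ into $\lceil4C_0p_i^2\rceil$ cells. Since $\sum_ip_i^2=O(k^2)$, the grid has the stated size.

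If $t_l\le s_{2k-1}$, take $a_{lj}=w_j$. Otherwise $t_l\in(s_{m+1},s_m]$ for some $m\le2k-2$, and we split $[0,t_l]$ as follows.

- On $[0,s_{2k}]$, use the weights $w_j$.
- On $[s_{i+1},s_i]$, for $m+2\le i<2k$, use Lemma 3 with degree $p_i$.
- On $[s_{m+2},t_l]$, use Lemma 3 with degree $p_m$.

The piece with index $i$ lies in $[s_i/4,s_i]$ and has length at least $s_i/4$, so Lemma 3 applies. Property (i) is immediate, and the part using the weights $w_j$ contributes $O(\varepsilon)$ to (ii) and (iii).

For (ii), the Taylor polynomial of $g$ at $0$ of degree $p_i$ has error at most $C2^{-(i+2)p_i}\le C\varepsilon$ on $[0,s_i]$.

For (iii), if $i\le k^{1/4}$ then $p_i\ge k^{3/4}/2$. Thus $p_i^{-3/2}=o(1/k)$, the neighbourhood in Lemma 3 lies inside the sector, and $p_i^{1/4}\ge k^{1/8}$. The other pieces have total length at most $2^{-k^{1/4}}$. ∎

A *module of length $r$* is the recursion
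$$c_l=e^{-t_l}\Big(c+\sum_{j<l}a_{lj}f(c_j)\Big).\tag{10}$$
By (i), it has the form (3). For $c=\psi(\sigma)$, subtracting (4) gives
$$c_l-\psi(\sigma+t_l)=e^{-t_l}\Big(E_l\big(G(\sigma+\cdot)\big)+\sum_{j<l}a_{lj}\big[f(c_j)-f(\psi(\sigma+t_j))\big]\Big).\tag{11}$$
Here $\sum_ja_{lj}\le1/2$ and $f$ is $1$-Lipschitz. So Lemma 1(a) and (ii) yield
$$\max_l|c_l-\psi(\sigma+t_l)|\le C\varepsilon\qquad\text{whenever }\sigma\ge8r.\tag{12}$$
It remains to handle inputs with small $\sigma$.

### D.2 Sampling nodes

We will apply one construction twice, to advance time by $2R$ on inputs with $\sigma\ge\sigma_0$. Fix a small absolute constant $R_*$. The two choices of parameters are:

- **Regime I:** $R=k^{-6}$ and $\sigma_0=2^{-k}R$.
- **Regime II:** $R=R_*$, and $\sigma_0\in(k^{-6}/2,k^{-6}]$ is such that $R/\sigma_0$ is a power of $2$.

In both regimes, put $r=R/16$, $r_0=\sigma_0/k^2$ and
$$D=\{z:\ r_0<|z|<R,\ |\arg z|<\pi-1/k\}.$$
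Let $\Gamma$ be the positively oriented boundary of $D$ with the outer arc $|z|=R$ removed.

The *panels* are the intervals $[0,\sigma_0]$, $[0,2\sigma_0]$, $[R,2R]$, and $[s,4s]$ for $s=\sigma_0,2\sigma_0,4\sigma_0,\dots,R/2$. There are $O(k)$ of them, and they cover almost every point of $[0,2R]$ exactly twice.

On each panel take the Gauss–Legendre rule with $A_0k$ nodes, where $A_0$ is a large integer constant. List all nodes and weights as $\tau_i,\omega_i$, and put $b_i=\frac12\omega_ie^{\tau_i}$. There are $O(k^2)$ nodes, and $\sum_ib_i\le CR$.

**Lemma 5.** *Let $\nu$ be a finitely supported signed measure on $[\sigma_0,\infty)$ of total variation at most $1$, and let $\gamma(t)=\int G(\sigma+t)\,\nu(d\sigma)$. Then*
$$\Big|\sum_ib_i\gamma(\tau_i)-\int_0^{2R}\gamma(t)e^tdt\Big|\le C\varepsilon,\qquad\int_\Gamma|\gamma(-z)|\,|dz|\le Ck^2\Big(\sum_ib_i|\gamma(\tau_i)|+\varepsilon\Big).$$

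*Proof.* By Lemma 1(a), $\gamma$ is analytic and bounded by $1$ within distance $|I|/6$ of each panel $I$. For large $A_0$, truncating its Chebyshev series gives a polynomial $P$ of degree less than $A_0k$ with $|\gamma-P|\le\varepsilon$ in an ellipse of fixed shape around $I$. The same holds for $\gamma(t)e^t$, which proves the first bound.

The reproducing kernel in $L^2(I)$ of the polynomials of degree less than $A_0k$ is bounded by $(A_0k)^2/|I|$, as its Legendre expansion shows. The Gauss rule evaluates the reproducing integral exactly. Therefore
$$\max_I|P|\le Ck^2\Big(|I|^{-1}\sum_{i\text{ from }I}b_i|\gamma(\tau_i)|+\varepsilon\Big).$$

Assign $t\in-\Gamma$ to the panel $[0,2\sigma_0]$ if $|t|\le3\sigma_0/2$, and to $[s,4s]$ if $3s/2<|t|\le3s$. Either $|t|=r_0$ or $|\arg t|=1/k$. In both cases, the distances from $t$ to the endpoints of its panel $I$ sum to at most $(1+C/k^2)|I|$. Bernstein's inequality gives $|P(t)|\le C\max_I|P|$. The part of $-\Gamma$ assigned to $I$ has length at most $C|I|$, so summing over the panels proves the second bound. ∎

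### D.3 Approximate layers and their errors

Run one module of length $r$, followed by $496$ modules of length $r/16$. The total length is $2R$. Prescribe grid points so that each $\tau_i$ is the cumulative time of some layer. For input $\psi(\sigma)$, let $\tilde g_i(\sigma)$ be $f$ applied to the correlation of that layer. This uses $O(k^2)$ blocks.

**Lemma 6.** *There are functions $\delta_i$, analytic near $\overline D$, and a number $\Lambda$ with $R\Lambda\le Ck^{-7/2}$, such that:*

*(a) $\tilde g_i(\sigma)-G(\sigma+\tau_i)-\delta_i(\sigma)\mathbf 1_{\sigma<R}$ is negligible for $\sigma\ge\sigma_0$.*

*(b) $\delta_i$ and its first three derivatives are negligible on the outer arc.*

*(c) $|\delta_i'''(z)|\le\Lambda|z|^{-1/2}$ on $\overline D$.*

*Proof.* **Definition and (a).** In the first module, write $u_{t_l}(z)=1+c_l$ for input $\psi(z)$. Then (10) reads
$$u_{t_l}(z)=1-e^{-t_l}+e^{-t_l}\Big(\Psi(z)+\sum_{j<l}a_{lj}h(u_{t_j}(z))\Big).\tag{13}$$
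For $r<t\le2R$, continue with the exact flow: $u_t=\Psi(t-r+\Psi^{-1}(u_r))$. Define
$$\delta_i(z)=h(u_{\tau_i}(z))-G(z+\tau_i).$$

For real inputs, the output of the first module is at least $-e^{-r}\ge\psi(r/2)$, and later modules can only increase it. So (12) applies to all the later modules. If $\sigma\ge R$, it applies to the first one too. Since the flow is $1$-Lipschitz, (a) follows.

**Analytic continuation.** We work in the larger domain
$$D^+=\{z:\ r_0/2<|z|<2R,\ |\arg z|<\pi-1/(2k)\}.$$
For $z\in D^+$ and $t\in[0,2R]$, put $\rho=|z|+t$. Then $|z+t|\ge\rho/(Ck)$.

Let $\mathbb B_t(z)$ be the disc of center $z+t$ and radius $|z+t|/2$. On it, evaluate the series of Lemma 1(b) with the branch $\sqrt u=\sqrt{z+t}\sqrt{u/(z+t)}$, using principal roots on the right. For small $R_*$, we have $|h'|\le1$ and $|\Psi'|,|(\Psi^{-1})'|\le2$ on this disc. We also have $|G(z+t)|\le1$ and $|\Psi(z+t)-z-t|\le|z+t|/4$.

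The estimates in the next two paragraphs show inductively that each argument in the definition of $u_t$ stays in its disc. So all the functions are analytic on $D^+$, and (11) persists by analytic continuation.

**(c) in Regime II.** For $z\in D^+$, the function $G(z+\cdot)$ satisfies the hypothesis of Lemma 4(iii). By induction in (11), and then by the Lipschitz bounds on $\Psi^{\pm1}$ for $t>r$,
$$|u_t(z)-\Psi(z+t)|\le Ce^{-k^{1/8}}.$$
This is far smaller than $|z+t|\ge k^{-C}$, so all arguments stay in their discs. Thus $|\delta_i|\le Ce^{-k^{1/8}}$ on $D^+$. Cauchy's estimate gives (c) with $\Lambda=k^Ce^{-k^{1/8}}$.

**(c) in Regime I.** Call an analytic function $w$ on $D^+$ *regular at time $t$*, with constant $C_1$, if
$$|w-z-t|\le C_1\rho^2,\quad|w'-1|\le C_1\rho,\quad|w''|\le C_1,\quad|w'''|\le C_1k^{3/2}|z|^{-1/2}.$$
Below, $k$ is large in terms of $C_1$, and $C$ does not depend on $C_1$.

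Since $\rho\le4k^{-6}$, a regular $w$ takes values in $\mathbb B_t(z)$. On that disc, $|h|\le C\rho^{3/2}$, $|h'|\le C\rho^{1/2}$, and $|h^{(m)}|\le C(k/\rho)^{m-3/2}$ for $m=2,3,4$. The chain rule gives
$$|h\circ w|\le\rho,\qquad|(h\circ w)'|\le1,\qquad|(h\circ w)''|\le C(k/\rho)^{1/2},$$
$$|(h\circ w)'''(z)-h'''(z+t)|\le CC_1k^{5/2}|z|^{-1/2}.\tag{14}$$

The grid contains the points $s_i$, and $|z|\ge s_{2k}$. Hence $|z|+t_{j+1}\le2(|z|+t_j)$. As $a_{lj}\le2w_j$, comparison with integrals gives
$$\sum_ja_{lj}(|z|+t_j)^{-1/2}\le C\sqrt r,\qquad\sum_ja_{lj}(|z|+t_j)^{-3/2}\le C|z|^{-1/2}.$$

Suppose that $u_{t_j}$ is regular at time $t_j$ for all $j<l$. Then the sum in (13) and its first three derivatives are bounded respectively by
$$C(|z|+t_l)^2,\qquad Ct_l,\qquad C\sqrt{kr},\qquad C(1+C_1kr)k^{3/2}|z|^{-1/2}.$$
The remaining part of (13), namely $1-e^{-t_l}+e^{-t_l}\Psi(z)$, is regular at time $t_l$ with an absolute constant. Since $kr\to0$, the induction closes for a large absolute $C_1$.

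Adding $s\ge0$ to a function regular at time $t$ gives one regular at time $t+s$. By Lemma 1(b) and the chain rule, composing with $\Psi$ or $\Psi^{-1}$ preserves regularity, with a larger constant. So both $u_{\tau_i}$ and $\Psi(\cdot+\tau_i)$ are regular at time $\tau_i$. Apply (14) to each and subtract. This gives (c) with $\Lambda=Ck^{5/2}$, so that $R\Lambda\le Ck^{-7/2}$.

**(b) in both regimes.** If $z\in D^+$ and $|z|\ge R/2=8r$, then $G(z+\cdot)$ continues from $[0,r]$ to the disc $|t|<4r$, where it is bounded by $1$. Lemma 4(ii) and (11) give $|u_t(z)-\Psi(z+t)|\le C\varepsilon$ for grid times $t\le r$. The Lipschitz bounds extend this to $t>r$. Hence $|\delta_i(z)|\le C\varepsilon$. Cauchy's estimate on discs of radius $R/(Ck)$ proves (b). ∎

### D.4 Representing the errors

**Lemma 7.** *Let $\delta$ be analytic near $\overline D$ and satisfy (b) and (c) of Lemma 6. There is a continuous function $M$ on $\Gamma$, with $|M|\le Ck\Lambda$, such that*
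$$\delta(\sigma)\mathbf 1_{\sigma<R}+\int_\Gamma M(z)G(\sigma-z)\,dz$$
*is negligible for all $\sigma\ge\sigma_0$ with $\sigma\ne R$.*

*Proof.* For small $u>0$, let $J(u)=G(-u+i0)-G(-u-i0)$. By Lemma 1(b), $J(u)$ is $u^{3/2}$ times an analytic function that does not vanish at $0$.

We first invert convolution with $J$, where $*$ denotes convolution over $[0,u]$. The function $W=J*u^{-1/2}$ is analytic near $0$, with $W(0)=W'(0)=0$ and $\beta:=W''(0)\ne0$. Thus $W=\beta u^2/2+(u^2/2)*W'''$. Set
$$K=\beta^{-1}\sum_{m\ge0}(-\beta)^{-m}\,u^{-1/2}*(W''')^{*m}.$$
The series converges on a fixed disc, because $|(W''')^{*m}(u)|\le C^m|u|^{m-1}/(m-1)!$ for $m\ge1$. So $K(u)$ is $u^{-1/2}$ times an analytic function, and $J*K=u^2/2$. We take $R_*$ small enough for this disc to contain $|u|\le4R_*$.

For $z\in\overline D$, define
$$M(z)=\int_z^R\delta'''(w)K(w-z)\,dw,$$
along the circular arc from $z$ to $|z|$ and then along the real axis. The real part of $w$ increases along this path, so the principal branch of $K$ applies. The function $M$ is analytic in $D$ and continuous on $\overline D$. To see this locally, split the path at a fixed nearby point and straighten its first part.

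By (c), the arc contributes at most $C\Lambda$ to $|M|$. The real segment contributes at most
$$C\Lambda\int_{|z|}^R\frac{dw}{\sqrt{w(w-|z|)}}\le C\Lambda\big(1+\log(R/r_0)\big)\le Ck\Lambda.$$
By (b), $M$ is negligible on the outer arc. We may therefore replace $\Gamma$ by $\partial D$ in the claim.

If $\sigma>R$, then $G(\sigma-z)$ is analytic in $D$ by Lemma 1, and the integral vanishes. If $\sigma<R$, apply Cauchy's theorem in $D\setminus[\sigma,R]$ and then Fubini's theorem:
$$\oint_{\partial D}M(z)G(\sigma-z)\,dz=\int_\sigma^RM(x)J(x-\sigma)\,dx=\int_\sigma^R\delta'''(w)\frac{(w-\sigma)^2}2\,dw.$$
By Taylor's formula at $R$ and (b), this equals $-\delta(\sigma)$ up to a negligible term. ∎

### D.5 Correcting the errors with nonnegative weights

**Lemma 8.** *There are numbers $\theta_i\in[-1,1]$ such that*
$$\mathcal R_\theta(\sigma)=\psi(\sigma)+\sum_i(1+\theta_i)b_i\tilde g_i(\sigma)-e^{2R}\psi(\sigma+2R)$$
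*is negligible for all $\sigma\ge\sigma_0$.*

*Proof.* Let $\nu$ range over the measures of Lemma 5 that have no atom at $R$. The pairing $\int\mathcal R_\theta\,d\nu$ is affine in each variable, and the cube is compact. By continuity in $\sigma$ and the minimax theorem,
$$\min_\theta\sup_{\sigma\ge\sigma_0}|\mathcal R_\theta(\sigma)|=\sup_\nu\left(\int\mathcal R_0\,d\nu-\sum_ib_i\Big|\int\tilde g_i\,d\nu\Big|\right).\tag{15}$$

Fix $\nu$, and put
$$\Sigma=\sum_ib_i|\gamma(\tau_i)|,\qquad\Delta=\sum_ib_i\Big|\int\tilde g_i\,d\nu-\gamma(\tau_i)\Big|.$$
By (4) and the first bound of Lemma 5, $\int\mathcal R_0\,d\nu\le\Delta+C\varepsilon$. The sum subtracted in (15) is at least $\Sigma-\Delta$. So the bracket in (15) is at most $2\Delta-\Sigma+C\varepsilon$.

Lemmas 6 and 7, followed by the second bound of Lemma 5, give
$$\Delta\le CRk\Lambda\int_\Gamma|\gamma(-z)|\,|dz|+k^C\varepsilon\le CR\Lambda k^3\,\Sigma+k^C\varepsilon.$$
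Since $R\Lambda k^3\le Ck^{-1/2}$, we obtain $2\Delta\le\Sigma+k^C\varepsilon$ for large $k$. Hence (15) is negligible. ∎

### D.6 Assembling the network

Append to the modules of Section D.3 one layer with covariance $c+\sum_i(1+\theta_i)b_i\tilde g_i$. Its coefficients are nonnegative. By Lemma 8 with $\sigma\to\infty$, its variance is $e^{2R}$ up to a negligible term. Its correlation is therefore negligibly far from $\Phi_{2R}(c)$ for $c\ge\psi(\sigma_0)$.

We compose three networks.

1. Use Regime I. Here $1+\psi(\sigma_0)\le\varepsilon$ and both correlation maps are $1$-Lipschitz, so the approximation holds on all of $[-1,1]$. The output correlation is at least $\psi(k^{-6})$.
2. Feed this output into Regime II. The new output correlation is at least $\psi(R_*)$.
3. Use $O(1)$ modules of length at most $R_*/8$ to bring the total time to $1/2$. Estimate (12) applies to each of them.

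The flow is $1$-Lipschitz, so the correlation errors add. The variances multiply to $e^{1/2}$ up to a negligible term. The result has $O(k^2)$ blocks and negligible $\mathcal E_\infty$.

It remains to write this network as a stable wiring. Feeding a layer with covariance $F$ and variance $v$ into a module or a correction layer produces covariances $F+v\sum_ja_jf(c_j)$ with $a_j\ge0$. So every layer has the form
$$F_l=c+\sum_{j<l}A_{lj}f(c_j),\qquad A_{lj}\ge0,\qquad1\le v_l\le C.$$
This is (2) with $\beta_l=1$ and $\alpha_{lj}^2=2A_{lj}/v_j$.

For each block $j$, the number $\max_lA_{lj}$ is at most a constant times the sum of its cell weight $w_j$ and the weights $b_i$ attached to it. All these weights together sum to $O(1)$. Hence $\|\mathcal A\|\le S_0$ for an absolute constant $S_0$.

Finally, given $L$, take $k=\lfloor\sqrt L/C\rfloor$ and repeat the last layer until the depth is $L$. The finitely many small values of $L$ are covered by enlarging the constant in the theorem. ∎
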